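\documentclass[11pt,oneside]{article}

\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}

\title{\LARGE\bf Undecidability of Episodic and Markov Equilibrium\\ in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
This paper proves that no algorithm can decide whether a finite stochastic game (SG) with time-averaged utilities has an approximate episodic equilibrium, or an approximate Markov equilibrium of any kind. For two-agent games with perfect information, $37$ states and rewards in $[0,1]$, it is impossible to distinguish the games that have an exact, pure, subgame-perfect episodic equilibrium from those that have no Markov $10^{-6}$-equilibrium. The paper also shows that the least error attainable with episodes of length $M$ can reproduce, up to a universal constant factor and for all $M$ at once, the convergence of any probabilistic automaton to its value. Hence the episode length needed for a fixed accuracy has no computable bound, and the error can vanish more slowly than any prescribed computable rate. In zero-sum and identical-interest SGs, by contrast, the least error does not depend on $M$ and is computable.

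\section{Introduction}

Stochastic games (SGs) \citep{Shapley53} are the basic model of multi-agent reinforcement learning. Most methods for them seek equilibria in which actions depend only on the current state and time. With discounting, the state alone suffices \citep{Fink64}. With time-averaged utilities it does not \citep{Gillette57}. To treat both cases together, \citet{Sayin23} proposed \emph{episodic equilibrium}, in which the agents repeat a Markov plan of length $M$. He showed that repeating an equilibrium of the $M$-stage game leaves agent $i$ a time-averaged regret of at most $\delta^i/M$, where $\delta^i$ is the spread of its $M$-stage utility over initial states. He also gave decentralized dynamics that learn such plans in zero-sum, identical-interest and certain switching-controller SGs. However, $\delta^i$ may grow linearly in $M$, and existence was proved only for discounted utilities. Two questions therefore remain. Which time-averaged SGs have near episodic equilibria, and how long must the episodes be?

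This paper shows that neither question has a computable answer, already within the switching-controller class for which those dynamics were designed. From any probabilistic automaton, it constructs a two-agent turn-based SG whose least error with $M$-stage episodes is within a constant factor of the amount by which words shorter than $M$ miss a given acceptance threshold (Theorem~\ref{thm:main}). It follows that existence is undecidable at a fixed positive error, for games with $37$ states in which the transition law of a single state-action pair is the only input (Theorem~\ref{thm:undec}). The result covers episodic, Markov and Markov perfect equilibria at once. Existence for every positive error is $\Pi^0_2$-complete, and the error can decay arbitrarily slowly (Theorem~\ref{thm:slow}). The other two classes behave in the opposite way: in zero-sum and identical-interest SGs, episodes never improve on stationary play (Proposition~\ref{prop:zs}).

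The obstacle in the reduction is that a word must be chosen without seeing the state of the automaton, whereas the agents in an SG see everything. The construction uses incentives to make one agent ignore what it sees. Agent~2 chooses the letters, and agent~1 is occasionally asked to report the last one, with a chance of a bonus for lying. A Markov strategy of agent~2 can react to the report and the time, but it cannot recall the true letter. It can therefore deter lies only if, at each time, the same letter is used in all the states that the automaton may then occupy.

Periodic equilibria were studied earlier under the name of cyclic equilibria \citep{FTV97,ZGL05}. If strategies may depend on the history, two-agent SGs always have approximate equilibria \citep{Vieille00}, and turn-based SGs have exact ones \citep{TR97}. Markov equilibria can fail to exist under simultaneous moves, as in the Big Match \citep{BF68,HIN25}, and stationary approximate equilibria can fail to exist in turn-based games \citep{FTV96}. On the computational side, stationary equilibria of discounted SGs are PPAD-hard to approximate \citep{DGZ23,JMS23,FKPP26}. The closest results are undecidability theorems for \emph{exact} history-dependent equilibria, either with payoff constraints and many agents \citep{UW11} or with three agents moving simultaneously \citep{BMS14}. Those reductions store counters in arbitrarily small payoff differences, so they do not apply at a fixed error. To our knowledge, the present result is the first undecidability theorem for the existence of approximate equilibria in finite, fully observed SGs.

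The paper also draws on the theory of probabilistic automata, which is the usual source of undecidability in models with \emph{hidden} states \citep{MHC03,CLSZ26}. It uses the small undecidable instances of \citet{Rote24}. It amplifies their acceptance gap by repetition, in the manner of \citet{GO10}, and it uses the equality test of \citet{Freivalds81} as applied to counter machines by \citet{CL89}. For automata themselves, completeness at the second level of the arithmetical hierarchy is due to \citet{CSV13}.

Section~\ref{sec:SG} defines the episodic gap and treats the decidable cases. Section~\ref{sec:game} describes the construction, and Section~\ref{sec:bounds} analyzes it. Section~\ref{sec:undec} derives the undecidability results, and Section~\ref{sec:conclusion} concludes.

\section{Stochastic Games and the Episodic Gap}\label{sec:SG}

A two-agent SG is a tuple $\mathcal S=\langle S,(A^i,r^i)_{i=1}^2,p\rangle$ with finite state and action sets, rewards $r^i(s,a)$ and transition probabilities $p(s_+\mid s,a)$. In computational statements all data are rational. The agents observe the whole history and use behavioral strategies. We write $j$ for the opponent of agent $i$. The utility and the regret of agent $i$ under the profile $\pi$ from the initial state $s$ are
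\begin{align*}
U^i(\pi;s)&:=\liminf_{K\to\infty}\frac1K\,\E\Big[\sum_{k=0}^{K-1}r^i(s_k,a_k)\;\Big|\; s_0=s\Big],\\
R^i(\pi;s)&:=\sup_{\tilde\pi^i}U^i(\tilde\pi^i,\pi^j;s)-U^i(\pi;s),
\end{align*}
where the supremum is over all behavioral strategies. The total regret is $R:=R^1+R^2$. The profile is an \emph{$\epsilon$-equilibrium from $s$} if $R^i(\pi;s)\le\epsilon$ for both agents, and an \emph{$\epsilon$-equilibrium} if this holds for every $s$.

A strategy is \emph{Markov} if its choice at stage $k$ depends only on $(s_k,k)$. It is \emph{$M$-episodic} if the choice depends only on $(s_k,k \bmod M)$, and \emph{episodic} if it is $M$-episodic for some finite $M$. It is convenient to call all Markov strategies $\infty$-episodic. For a fixed Markov profile, $U^i_k(s)$, $R^i_k(s)$ and $R_k(s)$ refer to the game started in state $s$ at stage $k$. The profile is a \emph{perfect} $\epsilon$-equilibrium if $R^i_k(s)\le\epsilon$ for all $i$, $k$ and $s$.

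\begin{definition}[Episodic Gap]
For $M\in\{1,2,\ldots\}\cup\{\infty\}$, let $\gap_M(\mathcal S)$ be the infimum of $\max_{s}R(\pi;s)$ over all $M$-episodic profiles $\pi$.
\end{definition}

We call an SG \emph{turn-based} if rewards depend only on the state and each state has an owner whose action alone determines the transition law. The available actions may vary with the state, since action sets can be padded with duplicates. We call an SG \emph{fully connected} if for every pair $(s,s_+)$ some joint action $a$ has $p(s_+\mid s,a)>0$.

We use two standard facts \citep[Chapters 8 and 9]{Puterman94}. First, in a finite Markov decision process (MDP) with reward vectors $r_b$ and transition matrices $P_b$, the optimal time-averaged value is the least vector $v$ for which some vector $\beta$ satisfies
\begin{equation}\label{eq:LP}
v\ge P_bv\quad\text{and}\quad v+\beta\ge r_b+P_b\beta\qquad\text{for every action }b.
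\end{equation}
Second, the time-averaged reward of a finite Markov chain is the unique $v$ for which some $\beta$ satisfies the corresponding equalities.

\begin{proposition}\label{prop:fixed}
Given $\mathcal S$, a finite $M$ and a rational $\epsilon\ge0$, one can decide whether an $M$-episodic $\epsilon$-equilibrium exists, and one can compute the algebraic number $\gap_M(\mathcal S)$.
\end{proposition}

\begin{proof}
An $M$-episodic profile induces a Markov chain on $S\times\mathbb Z_M$, and each agent's best-response problem is an MDP on the same set. By the two facts above, the regrets are definable in the first-order theory of the reals as functions of the action probabilities. This theory has effective quantifier elimination \citep{Tarski51}.
\end{proof}

Any undecidability must therefore come from the freedom to choose $M$. The next proposition shows that this freedom is useless in two classes of games. A related result for the qualitative value-one problem is due to \citet{CI15}.

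\begin{proposition}\label{prop:zs}
If $\mathcal S$ is zero-sum or identical-interest, then $\gap_M(\mathcal S)=\gap_1(\mathcal S)$ for every finite $M$. In the identical-interest case this number is $0$.
\end{proposition}

\begin{proof}
In the identical-interest case, a pure stationary optimal policy of the joint MDP is an exact equilibrium.

In the zero-sum case, the utilities of an episodic profile sum to zero, so its total regret is the sum of the two best-response values. It suffices to replace each $M$-episodic strategy $\pi^j$ by a stationary one without raising the best-response value of agent $i$. Let $v(s,m)$ be that value on $S\times\mathbb Z_M$, and let $\beta$ satisfy \eqref{eq:LP}. For each $s$, choose $m(s)$ to minimize $(v(s,m),\beta(s,m))$ lexicographically. The inequalities \eqref{eq:LP} persist when $\beta$ is replaced by $\beta+Cv$ with $C\ge0$. Taking $C$ large, we may assume that $m(s)$ minimizes both $v(s,\cdot)$ and $\beta(s,\cdot)$. Then $\min_m v(\cdot,m)$ and $\min_m\beta(\cdot,m)$ satisfy \eqref{eq:LP} against the stationary strategy $s\mapsto\pi^j(s,m(s))$. Indeed, the left-hand sides are those at $(s,m(s))$, and the right-hand sides can only decrease. The new best-response value at $s$ is thus at most $v(s,0)$.
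\end{proof}

\section{Games That Simulate Automata}\label{sec:game}

This section builds a game from a probabilistic automaton. We allow the automaton to stop without a verdict, and we score a word by its acceptance probability conditioned on a verdict.

\begin{definition}[Automaton]\label{def:aut}
An automaton $\mathcal A$ consists of a finite state set $Q$, a finite alphabet $\Sigma$, a probability row vector $\mu$ on $Q$, substochastic matrices $(P_a)_{a\in\Sigma}$, and nonnegative column vectors $f^+,f^-$ with $f^++f^-\le\mathbf 1$. All entries are rational. For a word $u=u_1\cdots u_n$ with $n\ge0$, put $W^\pm(u):=\mu P_{u_1}\cdots P_{u_n}f^\pm$. We require $W^+(u)+W^-(u)>0$ for all $u$, and define
\[
\score(u):=\frac{W^+(u)}{W^+(u)+W^-(u)},\qquad \val_M:=\sup\{\score(u):|u|<M\}\quad(1\le M\le\infty).
\]
\end{definition}

For an ordinary probabilistic automaton, the matrices are stochastic, $f^++f^-=\mathbf 1$, and the score is the acceptance probability.

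Fix an automaton $\mathcal A$ and a rational threshold $\theta\in[0,1]$, and set
\[
\Delta_M:=\max\{0,\theta-\val_M\}.
\]
Let $\Gamma:=\Sigma\cup\{\#\}$, where the new letter $\#$ marks the end of a word. The turn-based game $\mathcal G$ has the nonabsorbing states listed in Table~\ref{tab:game} and five absorbing states $\st{acc},\st{rej},\st{nil},\st{bon},\st{out}$. Its rewards are
\[
\begin{array}{c|ccccccc}
 &\st{acc}&\st{rej}&\st{nil}&\st{bon}&\st{out}&\st h&\text{other states}\\\hline
r^1&2&1&0&3&1+\theta&4&0\\
r^2&1&1&1&0&0&3/4&1
\end{array}
\]

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcll}
\hline
State&Owner&Action&Next state (probability)\\\hline
$\st e$&2&wait&$\st e$\\
&&start&$q\in Q$ $(\mu(q))$\\
$q\in Q$&2&$a\in\Sigma$&$\st d_a$ $(\frac12)$; $q'\in Q$ $(\frac12P_a(q,q'))$; otherwise $\st e$\\
&&$\#$&$\st d_\#$ $(\frac12)$; $\st{acc}$ $(\frac12f^+(q))$; $\st{rej}$ $(\frac12f^-(q))$; otherwise $\st e$\\
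$\st d_a$, $a\in\Gamma$&1&report $a$&$\st g_a$\\
&&report $b\in\Gamma\setminus\{a\}$&$\st{bon}$ $(\frac13)$; $\st g_b$ $(\frac23)$\\
$\st g_b$, $b\in\Gamma$&2&open&$\st e$\\
&&close&$\st{nil}$\\\hline
$s_\star$&1&(one action)&$\st w$ $(\frac12)$; $\st h$ $(\frac12)$\\
$\st w$&1&wait&$\st w$\\
&&enter&$\st e$\\
&&go&$\st h$ $(\frac12)$; $\st y'$ $(\frac12)$\\
$\st y'$&1&(one action)&$\st y$\\
$\st y$&1&return&$\st w$\\
&&quit&$\st{out}$\\
$\st h$&2&stay&$\st h$\\
&&try&$\st{nil}$ $(\frac12)$; $\st y$ $(\frac12)$\\\hline
\end{tabular}
\caption{The game $\mathcal G$: the simulator (top) and the lobby (bottom).}\label{tab:game}
\end{table}

The \emph{simulator} consists of the states in the top part of the table together with $\st{acc},\st{rej},\st{nil},\st{bon}$. Play never leaves it. Agent~2 feeds letters to the automaton, and each letter is audited with probability $1/2$. In an audit, agent~1 reports a letter $b$. A false report wins the bonus with probability $1/3$. If no bonus is won, play moves to the gate $\st g_b$, which records the report but not the true letter. An open gate allows a fresh run.

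The \emph{lobby}, in the bottom part of the table, has no Markov equilibrium unless the simulator is worth at least $1+\theta$ to agent~1. The pair $\st h,\st y$ follows the pattern of the example without stationary approximate equilibria in \citet{FTV96}. The waiting state $\st w$ and the delay $\st y'$ serve to exclude time-dependent strategies as well. Attaching a game without equilibrium in order to enforce a payoff constraint is a known device; see, e.g., \citet{BMS14}.

Say that a play \emph{settles} if it eventually stays in $\st h$ forever. Each try leads to $\st{nil}$ with probability $1/2$, so under any profile there are almost surely finitely many tries. The reward of agent $i$ is therefore eventually equal to a random constant $X^i$, and $U^i=\E[X^i]$ by bounded convergence. For a Markov profile started from $(s,k)$ and any stopping time $\tau\ge k$, this gives
\begin{equation}\label{eq:stop}
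R^i_k(s)\ \ge\ \E\big[\I_{\{\tau<\infty\}}\,R^i_\tau(s_\tau)\big],
\end{equation}
because agent $i$ can follow the profile until $\tau$ and then switch to a nearly optimal response.

\section{Bounds on the Episodic Gap}\label{sec:bounds}

The first lemma is the key step. It says that agents with small regret cannot benefit from seeing the state of the automaton. Its constants depend neither on the automaton nor on the episode length.

\begin{lemma}\label{lem:blind}
Let $\pi$ be an $M$-episodic profile in $\mathcal G$, where $M\le\infty$. For the play started in $\st e$ at any stage $k$,
\begin{align}
\Pr[\st{acc}]&\le\val_M+6R^1_k(\st e)+14\Pr[\st{bon}],\label{eq:acc}\\
U^1_k(\st e)&\le1+\val_M+16R_k(\st e),\label{eq:sim}
\end{align}
where the name of an absorbing state denotes the event of reaching it.
\end{lemma}

\begin{proof}
For each stage $t$, let $c_t$ be the first letter $b\in\Gamma$, in a fixed order, that maximizes $U^1_{t+2}(\st g_b)$. The sequence $(c_t)$ is deterministic, and it is $M$-periodic if $M$ is finite. Call a letter played in $Q$ at stage $t$ \emph{stray} if it differs from $c_t$. Let $N$ be the event that a stray letter is ever played.

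We first bound $\Pr[N]$. Consider a state $\st d_a$ at a stage $t$ with $a\ne c_{t-1}$. Write $V:=U^1_t(\st d_a)$ and $G:=U^1_{t+1}(\st g_{c_{t-1}})\ge0$, and let $\rho$ be the probability under $\pi$ of reaching $\st{bon}$ from there. In the simulator, $X^1\le2$ except at $\st{bon}$, so $V\le2+\rho$. The next state is $\st{bon}$ with probability at most $\rho$, and otherwise it is a gate worth at most $G$, so $V\le G+3\rho$. By reporting $c_{t-1}$ and then following $\pi^1$, agent~1 obtains $1+\frac23G$. Hence
\[
R^1_t(\st d_a)\ \ge\ 1+\tfrac23(V-3\rho)-V\ =\ 1-\tfrac13V-2\rho\ \ge\ \tfrac13-\tfrac73\rho .
\]
Let $\tau$ be the first stage $t$ at which the state is $\st d_a$ for some $a\ne c_{t-1}$. The first stray letter is audited with probability $1/2$, so $\Pr[\tau<\infty]\ge\frac12\Pr[N]$. By \eqref{eq:stop}, $R^1_k(\st e)\ge\frac16\Pr[N]-\frac73\Pr[\st{bon}]$, that is,
\begin{equation}\label{eq:N}
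\Pr[N]\le6R^1_k(\st e)+14\Pr[\st{bon}].
\end{equation}

Next, change $\pi$ only by making agent~2 play $c_t$ at every state of $Q$ at each stage $t$. Denote the resulting law by $\widetilde{\Pr}$. Every finite history without stray letters is at least as likely as before. Therefore
\begin{equation}\label{eq:couple}
\Pr[\st{acc}]\le\Pr[N]+\widetilde{\Pr}[\st{acc}].
\end{equation}
Under the new law, let $\nu_t$ be the probability that a run is started at stage $t-1$, so that it reads its first letter at stage $t$. Let $T$ be the set of stages $t>k$ for which $c_tc_{t+1}\cdots$ contains $\#$. For $t\in T$, let $u^t$ be the part of this sequence before the first $\#$. Then $|u^t|<M$, by periodicity if $M$ is finite. A verdict can be reached only by a run that stays in $Q$ until it reads $\#$, and at most one run reaches a verdict. Thus
\[
\widetilde{\Pr}[\st{acc}]=\sum_{t\in T}\nu_t\,2^{-|u^t|-1}W^+(u^t),\qquad
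\widetilde{\Pr}[\st{rej}]=\sum_{t\in T}\nu_t\,2^{-|u^t|-1}W^-(u^t).
\]
Comparing terms gives $\widetilde{\Pr}[\st{acc}]\le\val_M\cdot\big(\widetilde{\Pr}[\st{acc}]+\widetilde{\Pr}[\st{rej}]\big)\le\val_M$. Together with \eqref{eq:N} and \eqref{eq:couple}, this proves \eqref{eq:acc}.

Finally, agent~2 receives $1-\Pr[\st{bon}]$ and could receive its maximal reward $1$ by waiting forever. So $R^2_k(\st e)=\Pr[\st{bon}]$. Since $U^1_k(\st e)\le1+\Pr[\st{acc}]+2\Pr[\st{bon}]$, inequality \eqref{eq:sim} follows from \eqref{eq:acc}.
\end{proof}

The lobby turns this bound on utility into a lower bound on regret.

\begin{lemma}\label{lem:lower}
For $M\le\infty$, every $M$-episodic profile in $\mathcal G$ satisfies $R_0(s_\star)\ge\Delta_M/552$.
\end{lemma}

\begin{proof}
Write $\Delta:=\Delta_M\le1$ and assume $\Delta>0$. By \eqref{eq:stop}, $R_0(s_\star)\ge\frac12R_1(\st w)+\frac12R_1(\st h)$. It suffices to show that one of the last two regrets is at least $\Delta/276$. Let $\xi_t$ be the probability with which agent~2 tries at $\st h$ at stage $t$.

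\smallskip
\emph{Case 1: $\sum_t\xi_t<\infty$.} Start the play in $\st w$ at stage $1$. Agent~1 can wait until a stage $K$ and from then on always go and return. The play then reaches $\st h$ almost surely, and it settles with probability at least $1-\sum_{t\ge K}\xi_t$. So the best-response value of agent~1 is $4$. Let $\phi$ be the probability that the play does not settle under the given profile. Plays that do not settle have $X^1\le3$ and $X^2\le1$. Hence
\begin{equation}\label{eq:phi}
\phi\le R^1_1(\st w),\qquad U^2_1(\st w)\le\tfrac34+\tfrac14\phi .
\end{equation}

Let $\tau$ be the first stage at which agent~1 plays go, and put $Y:=\E[\I_{\{\tau<\infty\}}U^2_{\tau+2}(\st y)]$. Settling requires $\tau<\infty$, and the branch $s_{\tau+1}=\st h$ has probability at most $1/2$. So with probability at least $\frac12-\phi$, the play takes the branch $s_{\tau+1}=\st y'$ and settles. That branch contributes $Y/2$ to the utility of agent~2. Therefore $Y\ge\frac34-\frac32\phi$.

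Let agent~2 deviate only by trying at stage $\tau+1$ when $s_{\tau+1}=\st h$. Given any finite value of $\tau$, the state at stage $\tau+2$ is then $\st{nil}$ with probability $1/4$ and $\st y$ with probability $3/4$. Since the profile is Markov, the continuation from $\st y$ does not depend on the route taken. The deviation thus yields at least
\[
\tfrac14(1-\phi)+\tfrac34Y\ \ge\ \tfrac{13}{16}-\tfrac{11}{8}\phi .
\]
By \eqref{eq:phi}, $R^2_1(\st w)\ge\frac1{16}-\frac{13}8R^1_1(\st w)$, which implies $R_1(\st w)\ge1/26$.

\smallskip
\emph{Case 2: $\sum_t\xi_t=\infty$.} Now every stay in $\st h$ almost surely ends with a try, so the play does not settle. Start it in $\st w$ at any stage $t$. Let $p_{\st{out}}$ and $p_{\st e}$ be the probabilities of the disjoint events of reaching $\st{out}$ and reaching $\st e$. Outside these events, $X^1=0$ almost surely. Reaching $\st{out}$ requires the action go, and the first go leads through $\st h$ to $\st{nil}$ with probability $1/4$. So $p_{\st{out}}\le3/4$. Applying \eqref{eq:sim} and \eqref{eq:stop} at the first visit to $\st e$, we obtain
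\begin{equation}\label{eq:w}
U^1_t(\st w)\le(1+\theta)p_{\st{out}}+(1+\theta-\Delta)p_{\st e}+16R_t(\st w)\le1+\theta-\tfrac14\Delta+16R_t(\st w).
\end{equation}

Now start the play in $\st h$ at stage $1$, and let $\sigma$ be the stage of the first try. Let $F$ be the event that this try leads to $\st y$ and agent~1 then returns, and put $\kappa:=\Pr[F]$. Agent~1 can instead quit at its first visit to $\st y$. By \eqref{eq:w} and \eqref{eq:stop},
\[
R_1(\st h)\ \ge\ \E\big[\I_F\,(1+\theta-U^1_{\sigma+2}(\st w))\big]\ \ge\ \tfrac14\kappa\Delta-16R_1(\st h),
\]
so $\kappa\Delta\le68R_1(\st h)$. Agent~2 receives at most $\frac12+\kappa$ and could receive $\frac34$ by staying, so $\frac14\le\kappa+R_1(\st h)$. Multiplying by $\Delta\le1$ gives $\frac14\Delta\le69R_1(\st h)$, as required.
\end{proof}

Conversely, a good word gives an equilibrium in which all threats are credible.

\begin{lemma}\label{lem:upper}
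For every finite $M$, the game $\mathcal G$ has a pure $M$-episodic profile with $R^1_k(s)\le\Delta_M$ and $R^2_k(s)=0$ for all $k$ and $s$.
\end{lemma}

\begin{proof}
Choose a word $u$ of length $n<M$ with score $x:=\val_M$. Let $(c_t)_{t\in\mathbb Z}$ be the $M$-periodic sequence with $c_1\cdots c_n=u$ and $c_t=\#$ for $n<t\le M$. At stage $t$, the agents act as follows.
\begin{itemize}
\item Agent~1 reports $c_{t-1}$ at every audit, enters at $\st w$, and returns at $\st y$.
\item Agent~2 starts a run if and only if $M$ divides $t$, plays $c_t$ in $Q$, opens $\st g_b$ if and only if $b=c_{t-2}$, and tries at $\st h$.
\end{itemize}
Each run started from $\st e$ reaches $\st{acc}$ or $\st{rej}$ with the respective probabilities $2^{-n-1}W^\pm(u)$, and otherwise leads back to $\st e$. Hence $U^1_t(\st e)=1+x$ for all $t$.

Agent~2 obtains its maximal reward $1$ from every nonabsorbing state other than the audit states. At an audit it has no move, and the next state is a gate or is absorbing. So its regret is zero everywhere.

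Against the strategy of agent~2 the play never settles, so $X^1=0$ almost surely on plays that are not absorbed. Consider a nonnegative function $B_t(s)$ that equals $r^1$ on absorbing states and does not increase in one-step expectation, whatever agent~1 does. Then $B_t(s_t)$ is a supermartingale under every strategy of agent~1, so $B$ bounds the best-response value from above. Take $B=U^1$ on the simulator and at $\st{out}$. With $\bar v:=1+\max\{x,\theta\}$, take
\[
B(\st w)=B(\st y')=B(\st y)=\bar v,\qquad B(\st h)=\tfrac12\bar v,\qquad B(s_\star)=\tfrac34\bar v.
\]
In the lobby, the one-step inequalities can be read from Table~\ref{tab:game}. In the simulator, agent~1 moves only at audits. There the prescribed report is worth $1+x$ if true and $1+\frac23(1+x)$ if false. Any other report names a closed gate and is worth at most $1$. So the inequalities hold there too. Finally, $U^1$ is given in the lobby by the displayed formulas with $1+x$ in place of $\bar v$. Thus $B-U^1\le\Delta_M$ everywhere.
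\end{proof}

It remains to remove the absorbing states, so that the result holds under the connectivity assumption used for learning.

\begin{theorem}\label{thm:main}
From an automaton $\mathcal A$ and a rational $\theta\in[0,1]$, one can construct in polynomial time a fully connected, turn-based, two-agent SG $\mathcal S$ with $|Q|+2|\Sigma|+15$ states, rewards in $[0,1]$ and a distinguished state $s_\star$, such that the following hold.
\begin{itemize}
\item[(a)] For $M\le\infty$, every $M$-episodic profile $\pi$ satisfies $R(\pi;s_\star)\ge\Delta_M/50000$.
\item[(b)] For finite $M$, some pure $M$-episodic profile satisfies $R_k(s)\le\Delta_M$ for all $k$ and $s$.
\end{itemize}
In particular, for every $M\le\infty$,
\begin{equation}\label{eq:twosided}
\frac{\max\{0,\theta-\val_M\}}{50000}\ \le\ \gap_M(\mathcal S)\ \le\ \max\{0,\theta-\val_M\}.
\end{equation}
\end{theorem}

\begin{proof}
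Replace every reward $r$ of $\mathcal G$ by $\frac14+\frac r{16}\in[\frac14,\frac12]$, and call the result $\mathcal G'$. This divides all regrets by $16$. Assign the absorbing states to agent~1. To obtain $\mathcal S$, add two states $\st z^1$ and $\st z^2$. The state $\st z^i$ is owned by agent $i$, pays $1$ to agent $i$ and $0$ to agent $j$, and has an action that stays there. At every state, give the owner $i$ one more action, \emph{concede}. It leads to $\st z^j$ with probability $7/8$ and to a uniformly chosen state with probability $1/8$. Then $\mathcal S$ is fully connected, has the stated number of states, and satisfies $r^1+r^2\le1$ everywhere.

For any strategy $\pi^i$ in $\mathcal S$, let $\hat\pi^i$ be obtained by moving the probability of conceding, after every history, to a fixed other action of the current state. This operation preserves $M$-episodic strategies. We couple the plays of original and modified strategies so that they agree until a concession is first drawn. Given a profile $\pi$ and an initial state in $\mathcal G'$, let $\alpha^i$ be the probability that a concession occurs and the first one is by agent $i$, and let $\alpha:=\alpha^1+\alpha^2$. On the event of no concession the play agrees with a play of $\mathcal G'$, so the rewards are almost surely eventually constant. Let $b^i$ be the expectation of agent $i$'s eventual reward times the indicator of that event. The coupling gives
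\begin{equation}\label{eq:hat}
U^i(\hat\pi)\ge b^i+\tfrac14\alpha .
\end{equation}

For (b), take the profile of Lemma~\ref{lem:upper} and let both agents never concede. Regrets at $\st z^1$ and $\st z^2$ are zero. From any other state and any stage, a deviation by agent $i$ yields at most $b^i+\frac18\alpha$, with $b^i$ and $\alpha$ computed for the deviation. This is because a concession traps the play in $\st z^j$ with probability at least $7/8$. By \eqref{eq:hat}, the modified deviation does at least as well. So the regrets are those of $\mathcal G'$, and (b) follows.

For (a), let $\pi$ be $M$-episodic and start from $s_\star$. Since $r^1+r^2\le1$ and the lower limit is superadditive,
\begin{equation}\label{eq:sum}
U^1(\pi)+U^2(\pi)\le b^1+b^2+\alpha .
\end{equation}
By Fatou's lemma, a utility is at least the expected lower limit of the average reward along the play. For an agent who never concedes, this lower limit is at least $1/4$ if the opponent never concedes, and its conditional expectation after the opponent's first concession is at least $7/8$. The coupling therefore gives
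\[
U^i(\hat\pi^i,\pi^j)\ge b^i+\tfrac14\alpha^i+\tfrac78\alpha^j .
\]
Summing over $i$ and subtracting \eqref{eq:sum}, we get $R(\pi;s_\star)\ge\alpha/8$.

Moreover, any strategy of agent $i$ in $\mathcal G'$, extended by never conceding, earns at least as much against $\pi^j$ in $\mathcal S$ as against $\hat\pi^j$ in $\mathcal G'$. Indeed, once agent $j$ draws a concession, the continuation is worth at least $7/8$ in the former game and at most $1/2$ in the latter. So the best-response values against $\hat\pi$ in $\mathcal G'$ are no larger than those against $\pi$ in $\mathcal S$. By \eqref{eq:hat} and \eqref{eq:sum}, the total regret of $\hat\pi$ in $\mathcal G'$ is at most $R(\pi;s_\star)+\alpha/2\le5R(\pi;s_\star)$. Lemma~\ref{lem:lower} now gives
\[
R(\pi;s_\star)\ge\frac{\Delta_M}{5\cdot16\cdot552}\ge\frac{\Delta_M}{50000}.
\]
Finally, \eqref{eq:twosided} follows from (a) and (b). For $M=\infty$ the upper bound uses $\Delta_M\to\Delta_\infty$.
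\end{proof}

\section{Undecidability Results}\label{sec:undec}

This section applies Theorem~\ref{thm:main} to two families of automata. The first rests on the following result of \citet[Theorem 1(b)]{Rote24}. There are six fixed rational stochastic $7\times7$ matrices $T_1,\ldots,T_6$ such that no algorithm decides, given a rational probability row vector $\nu$, whether some word $u=u_1\cdots u_n$ over $\{1,\ldots,6\}$ satisfies
\begin{equation}\label{eq:rote}
\nu\,T_u\,e_1>1/7,\qquad\text{where }T_u:=T_{u_1}\cdots T_{u_n}.
\end{equation}
Here and below, $e_l$ denotes the $l$-th unit column vector.

\begin{theorem}\label{thm:undec}
There is an effectively given family of fully connected, turn-based, two-agent SGs with $37$ states, at most nine actions per state and rewards in $[0,1]$, whose members differ only in the transition law of one state-action pair, such that each member satisfies one of the following:
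\begin{itemize}
\item[(Y)] for every sufficiently large $M$, it has a pure $M$-episodic perfect $0$-equilibrium;
\item[(N)] it has no Markov $10^{-6}$-equilibrium from the state $s_\star$.
\end{itemize}
No algorithm decides which alternative holds. Hence, for every $\epsilon\in[0,10^{-6}]$, the existence of an episodic, a Markov, or a Markov perfect $\epsilon$-equilibrium is undecidable.

Furthermore, no total computable function of the game bounds the least $M$ for which a member of type (Y) has an $M$-episodic $10^{-6}$-equilibrium.
\end{theorem}

\begin{proof}
Given $\nu$, define an automaton with $Q=\{1,\ldots,8\}$ and $\Sigma=\{1,\ldots,6,\diamond\}$. For $a\le6$, let $P_a$ be block diagonal with blocks $T_a$ and $1$. Let $P_\diamond$ have first row $(\nu,0)$, last row $\frac17e_8^\top$, and all other rows zero. Put $\mu=\frac12(e_1+e_8)^\top$, $f^+=e_1$ and $f^-=e_8$. Every word has the form $u=u^0\diamond u^1\diamond\cdots\diamond u^L$, where $L\ge0$ and the parts $u^l$ do not contain $\diamond$. Then $W^-(u)=\frac12\,7^{-L}>0$, and
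\[
\frac{W^+(u)}{W^-(u)}=\big(e_1^\top T_{u^0}e_1\big)\prod_{l=1}^L\big(7\,\nu\,T_{u^l}e_1\big).
\]
If no word satisfies \eqref{eq:rote}, every factor is at most $1$, so $\val_\infty\le1/2$. If some word does, take $u^0$ empty and all the other parts equal to that word. The ratio then tends to infinity with $L$, so $\val_\infty=1$.

Apply Theorem~\ref{thm:main} with $\theta=3/4$. The game has $8+14+15=37$ states and at most $|\Gamma|+1=9$ actions per state. The vector $\nu$ enters only through the action $\diamond$ at state $1$. If \eqref{eq:rote} has a solution, then $\Delta_M=0$ for all large $M$, and part (b) gives (Y). Otherwise $\Delta_\infty\ge1/4$, and by part (a) every Markov profile has total regret at least $5\cdot10^{-6}$ from $s_\star$, which gives (N). Deciding between (Y) and (N) would thus decide whether \eqref{eq:rote} has a solution.

Given a computable bound on the episode length, we could test every $M$ up to that bound by Proposition~\ref{prop:fixed}, and so decide between (Y) and (N).
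\end{proof}

\begin{remark}
These games satisfy the connectivity and switching-controller conditions in \citet[Assumptions 2 and 3]{Sayin23}. In a game of type (N), no choice of episode length or exploration parameter brings the episodic Q-learning dynamics of that paper, or any other dynamics, to an episodic $10^{-6}$-equilibrium. This is consistent with the error bounds proved there. It means that $\delta^1+\delta^2\ge5\cdot10^{-6}M$ for every Markov equilibrium of the $M$-stage game. In particular, full connectivity does not make $\delta^i/M$ vanish.
\end{remark}

\begin{remark}
Small changes to the model make the existence question trivial. Stationary equilibria exist if every stationary profile induces an irreducible chain \citep{Sobel71}, and stationary approximate equilibria exist if one of the two agents discounts \citep{FTV99}. The games of Theorem~\ref{thm:undec} all have exact equilibria once the agents can remember whether a deviation has occurred \citep{TR97}.
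\end{remark}

One might still hope for a universal rate of decay in those games where the gap does tend to zero. The next theorem excludes this. It also shows that existence for every positive error is strictly harder than the halting problem.

\begin{theorem}\label{thm:slow}
Consider fully connected, turn-based, two-agent SGs with rational data and rewards in $[0,1]$.
\begin{itemize}
\item[(a)] Deciding whether a game has an episodic $\epsilon$-equilibrium for every $\epsilon>0$ is $\Pi^0_2$-complete.
\item[(b)] For every computable nonincreasing sequence of positive rationals $\eta_M\to0$, there is a game with $\gap_M\to0$ and $\gap_M\ge\eta_M$ for all sufficiently large $M$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a deterministic machine with finitely many control labels and $D$ counters. In each step, the label and the set of nonzero counters determine the next label and a change in $\{-1,0,1\}$ for each counter. The input $n$ is placed in the first counter, and the other counters start at zero. Such machines effectively simulate Turing machines \citep{Minsky67}.

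Encode a configuration with label $\ell$ and counter values $n_1,\ldots,n_D$ by the block $\ell\,a_1^{n_1}\cdots a_D^{n_D}$. Call a word \emph{well formed} if it is a sequence of blocks with three properties: the first block is the initial configuration for some input $n$; each later label is the one prescribed by the preceding block; and exactly the last label is halting. These words form a regular language. For a well-formed word $u$, let $m_{t,l}\in\mathbb Z$ be the written change of counter $l$ from block $t$ to block $t+1$ minus the prescribed change. Define
\[
F^+(u):=1,\qquad F^-(u):=(1+2^{-n})\prod_{t,l}\frac{2^{m_{t,l}}+2^{-m_{t,l}}}2 .
\]
For all other words, put $F^+(u):=0$ and $F^-(u):=1$.

Each of these functions is the total path weight of a finite automaton with nonnegative rational weights. This is clear for $F^+$ and for the ill-formed part of $F^-$. For the remaining part, expand the product as a sum over signs $\sigma_{t,l}\in\{-1,1\}$ of $\prod_{t,l}2^{\sigma_{t,l}m_{t,l}-1}$. The automaton checks well-formedness. At each nonhalting block $t$, it guesses the $D$ signs $\sigma_{t,l}$ and keeps them until the end of block $t+1$. For these signs, it multiplies the weight by $2^{-\sigma_{t,l}}$ for each $a_l$ in block $t$, and by $2^{\sigma_{t,l}}$ for each $a_l$ in block $t+1$. It applies the remaining factor, which depends only on the signs and the prescribed changes, when block $t+1$ begins. One more initial guess accounts for $1+2^{-n}$.

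Take the disjoint union of the automata for $F^+$ and $F^-$. Normalize its initial vector, and divide all matrices and both final vectors by a large constant. This multiplies $F^+(u)$ and $F^-(u)$ by the same positive number and gives an automaton in the sense of Definition~\ref{def:aut}. A factor of the product equals $1$ if $m_{t,l}=0$ and is at least $5/4$ otherwise. So the halting computation on input $n$, if there is one, has score $1/(2+2^{-n})$. Every word that is not a halting computation has score at most $4/9$. With $\theta=1/2$, we obtain
\begin{equation}\label{eq:def}
\tfrac16\,2^{-n}\le\theta-\score(u)\le\tfrac14\,2^{-n}\ \text{ in the first case},\qquad \theta-\score(u)\ge\tfrac1{18}\ \text{ in the second}.
\end{equation}
Let $\mathcal S$ be the game given by Theorem~\ref{thm:main}.

(a) By \eqref{eq:twosided} and \eqref{eq:def}, $\inf_{M<\infty}\gap_M(\mathcal S)=0$ if and only if the machine halts on infinitely many inputs. The latter property is $\Pi^0_2$-complete \citep{Soare87}. Membership in $\Pi^0_2$ follows from Proposition~\ref{prop:fixed}, since the question is whether for every rational $\epsilon>0$ some finite $M$ admits an $M$-episodic $\epsilon$-equilibrium.

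(b) Use a machine that, on input $n$, tests $M=1,2,\ldots$ in turn and halts at the first $M$ with $\eta_M\le4^{-n}$. It always halts, so $\gap_M(\mathcal S)\to0$. If its computation on input $n$ is encoded by a word shorter than $M$, then $\eta_M\le4^{-n}$. By \eqref{eq:def}, $\Delta_M\ge\min\{1/18,\sqrt{\eta_M}/6\}$. Hence \eqref{eq:twosided} gives $\gap_M(\mathcal S)/\eta_M\to\infty$.
\end{proof}

\citet{Sayin23} also suggested studying episodic versions of correlated and Stackelberg equilibrium. In a turn-based game, correlating the actions within a stage has no effect \citep{DGZ23}. Theorem~\ref{thm:undec} therefore holds for episodic and Markov (coarse) correlated equilibria as well. For the Stackelberg version, let agent~2 commit to an $M$-episodic strategy and let agent~1 choose an $M$-episodic best response, with any tie-breaking rule. The \emph{episodic commitment value} from a given state is the supremum of the resulting utility of agent~2 over all finite $M$ and all commitments.

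\begin{corollary}
No algorithm distinguishes turn-based two-agent SGs with episodic commitment value $1$ from those with value at most $1/2$, even when all rewards lie in $[-14,3]$.
\end{corollary}

\begin{proof}
Take the simulator alone, started in $\st e$. Change the reward of agent~2 to $1$ at $\st{acc}$, $-14$ at $\st{bon}$, and $0$ elsewhere. The proof of \eqref{eq:acc} does not use the rewards of agent~2. Since a best response has $R^1_0(\st e)=0$, agent~2 obtains at most $\val_M$. If $\val_M>0$, let agent~2 commit to its strategy from Lemma~\ref{lem:upper}. At each audit that can be reached, the true report is worth $1+\val_M$ to agent~1 and a false one is worth $1$. So every best response is almost surely truthful, and agent~2 obtains $\val_M$. If $\val_M=0$, waiting forever attains this value. The commitment value is therefore $\val_\infty$, and the automata in the proof of Theorem~\ref{thm:undec} give the claim.
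\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper determined what longer episodes can achieve under time-averaged utilities in the three classes of SGs for which episodic learning dynamics were proposed. In zero-sum and identical-interest games, they do not reduce the least equilibrium error. In switching-controller games, they can encode arbitrary computations, so that the existence of approximate episodic and Markov equilibria is undecidable and the required episode length has no computable bound. General guarantees for learning such equilibria must therefore rest on further assumptions, such as ergodicity. Two questions remain open. One is the largest error at which undecidability persists, since the constant $10^{-6}$ was not optimized. The other is whether the existence of approximate Markov equilibria, not necessarily episodic, is decidable in zero-sum games with simultaneous moves.

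\end{document}
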